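\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\eop}{\hfill$\blacksquare$\vspace{10pt}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limiting Spectral Distributions for Products of
Rectangular Matrices with Finite Variance: New Laws and a
Third-Moment Threshold}

\vspace{20pt}

{\small
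\noindent{\bf Abstract.} We study the eigenvalues of an $n\times n$
product of $m$ independent rectangular matrices. The number $m$ and
the inner dimensions, which are at least $n$, may depend on $n$ in
any way. The entries are independent copies of a variable $\xi$ with
mean zero, variance one and a bounded density, and no higher moment
is assumed. We find a necessary and sufficient condition for the
empirical distribution of the scaled moduli of the eigenvalues to
converge in probability, and we describe all the limits by a formula
of L\'evy--Khintchine type. They form a strictly larger class than
the limits obtained by Qi and Zhao for Gaussian entries, so a finite
variance does not imply universality. The Gaussian limits hold for
every choice of the dimensions if and only if
$\PP(|\xi|>t)=O(t^{-3})$. Under linear scaling, or when the first
factor is complex Gaussian, we also obtain the limiting distribution
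in the complex plane.

\vspace{10pt}

\noindent\textbf{Keywords:} Empirical spectral distribution, Product
of rectangular matrices, Universality, Heavy tails,
L\'evy--Khintchine formula

\vspace{10pt}

\noindent\textbf{AMS 2020 Subject Classification:} 60B20, 15B52, 60F05
}

\section{Introduction}\label{intro}

A basic question in random matrix theory is how much of the entry
distribution can be seen in the limiting spectrum. For one square
matrix with independent and identically distributed (i.i.d.) entries,
Tao and Vu~\cite{TV} showed that a finite variance suffices for the
circular law. Products of a fixed number of square matrices were
treated by G\"otze and Tikhomirov~\cite{GT} and by O'Rourke and
Soshnikov~\cite{OS}. For a fixed number of rectangular factors, see
Burda {\it et al.}~\cite{Burda}, Adhikari {\it et al.}~\cite{ARRS}
and Zeng~\cite{Zeng} in the Gaussian case, and G\"otze, K\"osters and
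Tikhomirov~\cite{GKT} for more general entries. In all these results
the limit is the same as for Gaussian entries.

Jiang and Qi~\cite{JQ} allowed the number $m$ of square complex
Gaussian factors to grow with the dimension $n$. Qi and
Zhao~\cite{QZ} then found all limiting distributions for complex
Gaussian factors of sizes $n_j\times n_{j+1}$, with $m$ and the
$n_j\ge n$ arbitrary. Their work shows that the effective length of
the product is $\sum_j n/n_j$, not $m$. In particular, it gives
nontrivial limits for a very large number of \emph{wide} factors,
that is, factors with $n_j/n\to\infty$. The same regime arises in
deep linear neural networks. There Li {\it et al.}~\cite{Li} derived
the free log-normal law for the squared singular values, for Gaussian
entries and by taking two limits in succession.

Several recent papers deal with a growing number of non-Gaussian
square factors. Assuming a bounded density and a finite fourth
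moment, Hanin and Jiang~\cite{HJ} proved universality for the
singular values, and Han~\cite{Han} proved the circular law for the
$m$-th roots of the eigenvalues. The circular law of Han and
Song~\cite{HS} for doubly stochastic variance profiles, applied to
the cyclic linearization of the product, reduces the moment
assumption in the latter result to a finite variance. These theorems
again confirm the Gaussian limit. They do not reach wide factors, for
which the linearization has order $\sum_j n_j$ and only a vanishing
fraction of its eigenvalues are nonzero.

In this paper, we determine the limiting distribution of the scaled
moduli for arbitrary $m$, arbitrary $n_j\ge n$, and every centered
entry law with unit variance and a bounded density. The answer is not
universal. It contains an explicit term that depends on the tail of
the entries, and this term produces an infinite-dimensional family of
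new limits. The term is negligible for all dimensions exactly when
the tail is $O(t^{-3})$. We also prove that the arguments become
uniform when the scaling is linear or the first factor is complex
Gaussian.

The exponent three has a simple heuristic explanation. Let an
$N\times N$ factor act on $k$ orthonormal vectors that are spread
evenly over the $N$ coordinates. One large entry $\xi$ changes their
normalized Gram matrix by a rank-one term of size $k|\xi|^2/N^2$.
Volumes enter the spectrum through their logarithms, so the variance
carried by entries with $|\xi|^2\gg N^2/k$ is effectively lost. For a
tail $t^{-\alpha}$ this loss is of order $(k/N^2)^{\alpha/2-1}$,
while the contribution of a Gaussian factor is of order $k/N$. The
loss dominates for large $N$ precisely when $\alpha<3$. The main
difficulty in the proof is that large entries also destroy the even
spread of the vectors, and their effect can be amplified by any
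number of later factors. We overcome it by assigning to each
coordinate its expected future loss of volume. This gives an
approximate martingale whose errors are small relative to the main
term, whatever the number of factors.

Section~\ref{main} contains the model, the theorems and some
examples. The proofs are in Section~\ref{proofs}.

\section{Main Results}\label{main}

For each $n$, let $m=m_n\ge1$, and let $n_1,\dots,n_{m+1}$ be
integers with $n_1=n_{m+1}=n$ and $n_j\ge n$. Let
$\bX_1,\dots,\bX_m$ be independent, where $\bX_j$ is an
$n_j\times n_{j+1}$ matrix whose entries are i.i.d.\ copies of
$\xi_j$. The law of $\xi_j$ may depend on $j$ and $n$. We assume
throughout the following two conditions.

\begin{itemize}
\item[(A1)] $\E\xi_j=0$, $\E|\xi_j|^2=1$, and
$\tau(t):=\sup_{j,n}\E[|\xi_j|^2;\,|\xi_j|^2>t]\to0$ as $t\to\infty$.
\item[(A2)] There is a constant $K$ such that each $\xi_j$ is either
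real with a density on $\RR$ bounded by $K$, or complex with a
density on $\CC$ bounded by $K$.
\end{itemize}
When all $\xi_j$ have one fixed law, (A1) requires only mean zero and
variance one.

Let $\bz_j=|\bz_j|e^{i\Theta_j}$, $1\le j\le n$, be the eigenvalues
of $\bX_1\cdots\bX_m$. They are almost surely nonzero. We use the
scaling of Qi and Zhao~\cite{QZ}. Given $\gamma_n>0$, put
$b_n=n_1\cdots n_m$ and $h_n(r)=(r^2/b_n)^{1/\gamma_n}$, and define
\[
\nu_n=\frac1n\sum_{j=1}^n\delta_{h_n(|\bz_j|)},\qquad
\hat\mu_n=\frac1n\sum_{j=1}^n\delta_{h_n(|\bz_j|)e^{i\Theta_j}}.
\]
The choice $\gamma_n=2$ is the linear scaling, for which $\hat\mu_n$
is the usual empirical spectral distribution of
$b_n^{-1/2}\bX_1\cdots\bX_m$. Some further notation will be used.

\noindent$\bullet$ For random measures, $\pto$ denotes weak
convergence in probability.

\noindent$\bullet$ For a nondecreasing $F:(0,1)\to[0,1]$, $\nu_F$ is
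the law of $F(U)$ and $\mu_F$ is the law of $F(U)e^{i\Theta}$. Here
$U$ and $\Theta$ are independent and uniform on $(0,1)$ and
$[0,2\pi)$.

\noindent$\bullet$ $\phi(s)=s/(1+s)$ and $(N)_k=N(N-1)\cdots(N-k+1)$.

Set
\[
\lambda_n=\sum_{j=1}^m\frac n{n_j},\qquad
F_n^0(x)=\prod_{j=1}^m\Big(1-\frac n{n_j}(1-x)\Big)^{1/\gamma_n}.
\]
For complex Gaussian entries, Qi and Zhao~\cite{QZ} proved that
$F_n^0\to F^0$ on $(0,1)$ implies $\hat\mu_n\to\mu_{F^0}$ almost
surely.

To describe the general case, take $\xi_1,\dots,\xi_m$ independent
and write
\[
Y_j=|\xi_j|^2I(|\xi_j|^2>n),\qquad Y_{ij}=Y_iY_{i+1}\cdots Y_j .
\]
The effect of the tails is measured by
\begin{equation}\label{Psi}
\Psi_n(u)=\sum_{2\le i\le j\le m}
\E\Big[Y_{ij}\,\phi\Big(\frac{u\,n\,Y_{ij}}{n_in_{i+1}\cdots n_{j+1}}\Big)\Big],
\qquad 0\le u\le1 .
\end{equation}
Finally, define $\Gamma_n=\lambda_n+\Psi_n(1)\ge1$ and
\begin{equation}\label{Fn}
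F_n(x)=F_n^0(x)\exp\{-\Psi_n(1-x)/\gamma_n\},\qquad 0<x<1 .
\end{equation}

Our first theorem reduces the problem to the deterministic functions
$F_n$.

\begin{theorem}\label{general}
Assume (A1) and (A2), and let $\gamma_n>0$ be arbitrary. Then
$\nu_n\pto\nu$ for some nonrandom probability measure $\nu$ if and
only if $F_n(x)$ has a limit $F(x)$ for every $x\in(0,1)$. In that
case $\nu=\nu_F$. If, in addition, $\{\gamma_n\}$ is bounded or
$\xi_1$ is standard complex normal, then $\hat\mu_n\pto\mu_F$.
\end{theorem}

The second theorem lists all the limits.

\begin{theorem}\label{type}
(a) Under (A1) and (A2), a pointwise limit $F$ of $F_n$ is
identically zero if $\Gamma_n/\gamma_n\to\infty$. Otherwise there are
finite measures $\rho$ and $\sigma$ on $[0,1]$ such that
\begin{equation}\label{LK}
F(x)=\exp\Big\{\int_{[0,1]}\frac{\ln(1-t(1-x))}{t}\,\rho(dt)
-\int_{[0,1]}\frac{1-x}{1-tx}\,\sigma(dt)\Big\},
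\end{equation}
where the first integrand equals $x-1$ at $t=0$.

(b) There is one variable $\xi$, which may be taken real or complex,
with mean zero, variance one, a bounded density and
$\E|\xi|^p<\infty$ for all $0<p<3$, that has the following property.
If all entries are copies of $\xi$, then every function \eqref{LK} is
the limit of $F_n$ for a suitable choice of $m$, the $n_j$ and
$\gamma_n$.
\end{theorem}

Next we determine when the Gaussian limit is the correct one.

\begin{theorem}\label{three}
Assume (A1) and (A2).

(a) Suppose $F_n^0\to F^0$ with $0<F^0<1$ on $(0,1)$, which is Type I
in \cite{QZ}. Then $\nu_n\pto\nu_{F^0}$ if and only if
\begin{equation}\label{lind}
\lim_{n\to\infty}\Psi_n(1)/\lambda_n=0 .
\end{equation}

(b) Let all entries be copies of one variable $\xi$. If
\begin{equation}\label{weak3}
\sup_{t>0}\,t^3\,\PP(|\xi|>t)<\infty ,
\end{equation}
then \eqref{lind} holds for every choice of $m$ and the $n_j$. If
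\eqref{weak3} fails, then $m$ and the $n_j$ can be chosen so that,
with $\gamma_n=2$, we have $F^0_n(x)\to(xe^{x-1})^{1/2}$ but
$\hat\mu_n\pto\delta_0$.
\end{theorem}

The proofs also give the singular values of the $n_2\times n$ product
$\bQ=\bX_2\cdots\bX_m$, where $\bQ$ is the identity if $m=1$. Recall
that the $S$-transform of a probability measure $\mu$ on $(0,\infty)$
is defined by $S_\mu(-u)=t(1-u)/u$, where $u=\int\phi(ts)\mu(ds)$ and
$t>0$.

\begin{theorem}\label{sing}
Assume (A1) and (A2). Take $\gamma_n=1$ and suppose that
$F_n\to F\not\equiv0$ on $(0,1)$. Then the empirical spectral
distribution of $\bQ^*\bQ/(n_2\cdots n_m)$ converges weakly in
probability to the measure $\mu$ with $S_\mu(-u)=(1-u)/F(1-u)$,
$0<u<1$.
\end{theorem}

\begin{rem}\rm
The Gaussian limits other than $F\equiv0$ have the form \eqref{LK}
with $\sigma=0$. For them $\ln F$ is analytic in the right half-plane
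and vanishes at $x=1$. If a function \eqref{LK} has these two
properties, then $\int(1-tx)^{-1}\sigma(dt)$ continues analytically
across $[1,\infty)$, and Stieltjes inversion gives $\sigma((0,1])=0$.
Hence every $\sigma$ with $\sigma((0,1])>0$ gives a new law. The
integral against $\sigma$ is of the kind found in the
L\'evy--Khintchine formula of Bercovici and Voiculescu~\cite{BV} for
free multiplicative convolution. The relation between $F$ and $S_\mu$
agrees with that of Haagerup and Larsen~\cite{HL}.
\end{rem}

\begin{rem}\rm
The last assertion of Theorem~\ref{general} needs some extra
hypothesis. A sufficiently long product of real Gaussian matrices has
only real eigenvalues with probability close to one; see
Forrester~\cite{For}. When $\gamma_n$ is unbounded and $\bX_1$ is not
complex Gaussian, we make no claim about the arguments. Note also
that our convergence is in probability, while that in \cite{QZ} is
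almost sure.
\end{rem}

\begin{exm}\label{exm1}\rm
We always have $\Psi_n(1)\le m\sum_{l\ge1}\tau(n)^l=o(m)$. Thus
\eqref{lind} needs no moment beyond (A1) when $m$ is bounded or the
ratios $n_j/n$ are bounded.

Now let $n_2=\cdots=n_m=N$ with $N/n\to\infty$ and
$mn/N\to b\in(0,\infty)$, and let the entries have one law satisfying
\eqref{weak3}. Theorems~\ref{three} and \ref{sing} give
$S_\mu(-u)=e^{bu}$. This is the free log-normal law of \cite{Li},
obtained here for non-Gaussian entries and with $n$, $N$ and $m$
diverging together.
\end{exm}

\begin{exm}\label{exm2}\rm
Let the entries have one law with $\PP(|\xi|>t)\sim c\,t^{-\alpha}$,
where $c>0$ and $2<\alpha<3$, and put $\kappa=\alpha/2-1$. Let
$n_2=\cdots=n_m=N$ and $m\to\infty$. As $a\downarrow0$,
\begin{equation}\label{onestep}
\E[|\xi|^2\phi(a|\xi|^2)]
=\int_0^\infty\frac{\E[|\xi|^2;\,a|\xi|^2>s]}{(1+s)^2}\,ds
\sim c_\kappa a^\kappa,\qquad
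c_\kappa=\frac{c\pi(1+\kappa)}{\sin\pi\kappa}.
\end{equation}
Take $a=un/N^2$. Removing the part $|\xi|^2\le n$ changes the left
side by $o(n/N)$. The terms of \eqref{Psi} with $j=m$ add up to
$o(1)$. By $\phi(s)\le s^{2\kappa/3}$, those with $i<j<m$ add up to
$o(m(n/N^2)^\kappa)$. Therefore
\[
\Psi_n(u)=(1+o(1))\Lambda_nu^\kappa+o(\lambda_n),\qquad
\Lambda_n=c_\kappa m(n/N^2)^\kappa .
\]
Comparing $\Lambda_n$ with $mn/N$, we find a transition at the width
\[
N_c=n^{(4-\alpha)/(6-2\alpha)} .
\]

\noindent\textbf{(a)} If $N/N_c\to0$, then \eqref{lind} holds.

\noindent\textbf{(b)} Let $N/N_c\to\infty$ and $\Lambda_n\to\infty$.
With $\gamma_n=\Lambda_n$ we get $F(x)=\exp\{-(1-x)^\kappa\}$, so
that $\nu_F([r,1])=(\ln(1/r))^{1/\kappa}$ for $e^{-1}\le r\le1$.

\noindent\textbf{(c)} Let $N/N_c\to\infty$ and
$\Lambda_n\to b\in(0,\infty)$. Under linear scaling,
$\hat\mu_n\pto\mu_F$ with
\[
F(x)=x^{1/2}\exp\{-b(1-x)^\kappa/2\}.
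\]
Gaussian factors of the same sizes give the circular law.
\end{exm}

\begin{exm}\label{exm3}\rm
The terms with $i<j$ cannot be dropped from \eqref{Psi}. Let
$n_2=\cdots=n_m=N=n^{10}$. Let $|\xi_j|^2$ lie in
$[N^{3/2},2N^{3/2}]$ with probability $N^{-8/5}$ and be bounded
otherwise, as (A1) permits. For $j<m$ and $u=1$, a term with $j=i$ is
of order $N^{-1/2}$. A term with $j=i+1$ is of order $N^{-1/5}$,
which also dominates $n/N=N^{-9/10}$.
\end{exm}

\section{Proofs}\label{proofs}

We enlarge $K$ and $\tau$ so that they also cover the standard
complex normal law. In Lemmas~\ref{lin}--\ref{wide}, $\xi$ is any
variable obeying the bounds in (A1) and (A2), and all estimates are
uniform in its law. The letter $C$ denotes constants that may change
from line to line.

We use the following inequality of Bobkov and Chistyakov~\cite{BC}.
If $Z_1,\dots,Z_r$ are independent random vectors in $\RR^d$ and
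$M(Z)$ is the essential supremum of the density of $Z$, then
$M(\sum_iZ_i)^{-2/d}\ge e^{-1}\sum_iM(Z_i)^{-2/d}$.

\begin{lemma}\label{lin}
Let $\ell=a+\sum_bw_bx_b$, where the $x_b$ are independent copies of
$\xi$ and the complex coefficients satisfy $|a|^2+|w|^2=1$. Then
$\E|\ell|^{-1/2}\le C$. For the forms with $a=0$, we have
$\PP(|\ell|\le t)\le Ct$, and the variables $|\ell|^2$ are uniformly
integrable.
\end{lemma}

\noindent{\it Proof.} For complex $\xi$, apply the inequality above
with $d=2$. For real $\xi$, apply it with $d=1$ to the real or the
imaginary part of $\sum w_bx_b$, whichever has the larger variance.
In both cases $\PP(|\ell|\le t)\le Ct/|w|$. If $|w|\le1/2$ and
$t\le1/2$, Chebyshev's inequality also gives
$\PP(|\ell|\le t)\le C|w|^2$. Hence $\PP(|\ell|\le t)\le Ct^{2/3}$ in
all cases, and the negative moment is bounded. For uniform
integrability, truncate each $x_b$ at $|x_b|^2\le T$ and center it,
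where $T\ge1$. This writes $\sum w_bx_b=\ell'+\ell''$ with
$\E|\ell'|^4\le CT$ and $\E|\ell''|^2\le\tau(T)$. \eop

The next lemma compares a determinant with its second moment. Such a
comparison is the basis of Han and Song~\cite{HS}, who prove it for
variance profiles by a fourth-moment argument. A telescoping of
coefficient norms similar to ours appears in Han~\cite{Han2}. We need
a bound that is uniform over arbitrary coefficients, and we obtain it
from antisymmetry.

\begin{lemma}\label{minors}
There is a sequence $\epsilon_r\downarrow0$ with the following
property. Let $X$ be an $r\times d$ matrix of i.i.d.\ copies of
$\xi$, with $d$ arbitrary, and let
\[
P=\sum_{|I|=|J|\ge0}c_{IJ}\det X_{IJ}.
\]
Here the $c_{IJ}$ lie in a finite-dimensional Hilbert space and are
not all zero, and the empty minor equals $1$. Then
$\E\big|\ln\|P\|^2-\ln\E\|P\|^2\big|\le r\epsilon_r$.
\end{lemma}

\noindent{\it Proof.} Normalize so that $\E\|P\|^2=1$. Products of
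distinct entries are orthonormal in $L^2$. So the parts
$P_I=\sum_Jc_{IJ}\det X_{IJ}$ are orthogonal, and the numbers
$\pi_I=\E\|P_I\|^2$ add up to $1$.

Fix a row $i$, with entries $x_1,\dots,x_d$, and write
$P=c_0+\sum_bx_bc_b$. The $c_b$ depend only on the other rows, and we
regard them as vectors in the $L^2$ space of those rows. Let $B_i$ be
the Gram matrix of $c_1,\dots,c_d$. We claim that
\begin{equation}\label{pauli}
\|B_i\|\le\sum_{I\ni i}\pi_I/|I| .
\end{equation}
For $I=\{i_1,\dots,i_k\}$ we have
$P_I=\sum a_{b_1\dots b_k}X_{i_1b_1}\cdots X_{i_kb_k}$, where $a$ is
an antisymmetric tensor of squared norm $\pi_I$. For a unit vector
$w$, the vector $\sum_bw_bc_b$ is an orthogonal sum over $I\ni i$.
The coefficients of its $I$-th term are the contraction of $a$ with
$w$ in one slot. To bound this contraction we may take $w=e_1$,
because a unitary change of basis preserves antisymmetry and the
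norms of tensors. In a nonzero component of $a$ the index $1$
occupies at most one slot, and the $k$ slots carry equal weight. The
contraction therefore has squared norm at most $\pi_I/k$, which
proves \eqref{pauli}.

Summing \eqref{pauli} over $i$, we find a row for which $B=B_i$ has
$\|B\|\le1/r$. The conditional expectation of $\|P\|^2$ given this
row is
\[
R=\|c_0\|^2+2\,\mathrm{Re}\sum_bx_b\langle c_b,c_0\rangle
+\sum_{b\ne b'}x_b\bar x_{b'}B_{bb'}+\sum_b|x_b|^2B_{bb},
\]
and $\|c_0\|^2+\tr B=1$. The two middle terms have second moments at
most $4/r$ and $2/r$. Truncation at $|x_b|^2\le\sqrt r$ gives
\[
\E\Big|\sum_b(|x_b|^2-1)B_{bb}\Big|\le r^{-1/4}+2\tau(\sqrt r).
\]
Thus $\E|R-1|\to0$ uniformly as $r\to\infty$. By expansion in an
orthonormal basis, $R$ is a convex combination of variables
$|\ell|^2$ as in Lemma~\ref{lin}. Jensen's inequality gives
$\E R^{-1/4}\le C$. Since also $\E R=1$, the variables $\ln R$ are
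uniformly integrable. Hence $\E|\ln R|\le d_r$ for some finite
sequence $d_r\downarrow0$.

Given the chosen row, Laplace expansion shows that $P$ is a
combination of minors of the other $r-1$ rows. It is nonzero almost
surely, since $R>0$. Induction on $r$ proves the lemma with
$\epsilon_r=(d_1+\dots+d_r)/r$. \eop

For a wide factor the error in Lemma~\ref{minors} is far too large,
and we need a finer analysis. Fix $\varepsilon\in(0,1/2)$ and assume
\begin{equation}\label{krange}
\varepsilon n\le k\le(1-\varepsilon)n .
\end{equation}
Write $\tau_n=\tau(n)$, and choose $\omega_n\to\infty$ so slowly that
\begin{equation}\label{omega}
\omega_n^2(\epsilon_n+\tau_n)\to0 .
\end{equation}

Put $\eta(s)=s-\ln(1+s)$, so that $\eta'=\phi$. Let $\mathcal C$ be
the cone of functions $f(s)=\int\eta(ts)\varpi(dt)$, $s\ge0$, where
$\varpi$ is a measure on $(0,\infty)$ with
$\|f\|:=\int t\,\varpi(dt)<\infty$. For $f\in\mathcal C$, the
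derivative $f'$ is concave and increases from $0$ to $\|f\|$. Hence
$sf''(s)\le f'(s)$ and $f(s)\le sf'(s)\le2f(s)$, and for $r,s\ge0$,
\begin{align}
|f(rs)-f(s)|&\le|r^2-1|f(s),\label{f1}\\
|f(rs)-f(s)-(r-1)sf'(s)|&\le(r-1)^2s\|f\| .\label{f2}
\end{align}
The last inequality follows by integrating
$|f'(vs)-f'(s)|\le|v-1|f'(s)$.

In the next three lemmas, $N>\omega_nn$, $X$ is an $N\times N'$
matrix of i.i.d.\ copies of $\xi$, and $V$ is a nonrandom
$N'\times k$ matrix with $V^*V=I$. Put $v_b=V^*e_b$ and
$p_b=|v_b|^2$. We call the $p_b$ the \emph{row weights} of $V$. They
lie in $[0,1]$ and add up to $k$. Let
\[
y_a=\sum_b\bar X_{ab}v_b,\qquad W=(XV)^*(XV)=\sum_{a=1}^Ny_ay_a^* .
\]
The $y_a$ are i.i.d.\ copies of a vector $y$ with $\E yy^*=I$. With
$Y=|\xi|^2I(|\xi|^2>n)$, define
\[
\cT f(p)=N\,\E f(pY/N).
\]
The operator $\cT$ maps $\mathcal C$ into itself, and
$\|\cT f\|\le\tau_n\|f\|$. All $o(\cdot)$ and $O(\cdot)$ terms below
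refer to $n\to\infty$ and are uniform in $k$, $N$, $N'$, $V$ and $f$.

\begin{lemma}\label{quad}
For $f\in\mathcal C$,
\[
N\,\E f(|y|^2/N)=(1+o(1))Nf(k/N)+\sum_b\cT f(p_b).
\]
\end{lemma}

The last sum carries no factor $1+o(1)$. This is what allows the
lemma to be iterated without a bound on the number of steps.

\vspace{6pt}
\noindent{\it Proof.} Assume $f\ne0$. Put $g(s)=f(ks/N)/f(k/N)$ and
$J(z)=g(|z|^2)$ for $z\in\CC^k=\RR^{2k}$. Write
$y/\sqrt k=\sum_bz_b$ with $z_b=\bar X_{1b}v_b/\sqrt k$, so that
$\sum_b\E|z_b|^2=1$. Since $g(1)=1$, we have $g'(s)\le2(1+s)$, and
therefore $\|D^2J(z)\|\le6g'(|z|^2)\le12(1+|z|^2)$. Also $J(0)=0$ and
$DJ(0)=0$. It follows that
\begin{equation}\label{inter}
|J(z+w)-J(z)-DJ(z)w-J(w)-DJ(w)z|\le C(1+|z|^2)(1+|w|^2).
\end{equation}
Indeed, by symmetry we may assume $|w|\le|z|$. Then Taylor's formula
bounds the first three terms together, and the last two obey the
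bound separately.

Put $z_b'=z_bI(|z_b|\le1)$, $l_b=z_b'-\E z_b'$ and
$t_b=\E[|z_b|^2;|z_b|>1]$. Then $|\E z_b'|\le t_b$, and
$\sum_bt_b\le\tau(k)=o(1)$ because $p_b\le1$. We replace the $z_b$ by
the $l_b$ one at a time. At step $b$, the sum $Z$ of the other terms
is independent of $z_b$, with $\E Z=0$ and $\E|Z|^2\le1$. Let
\[
R(w)=\E[J(Z+w)-J(Z)-DJ(Z)w],
\]
which is finite since $g'$ is bounded. By \eqref{inter},
$|R(w)-J(w)|\le C(1+|w|^2)$. By the bound on $D^2J$, the function $R$
is $C$-Lipschitz on $|w|\le2$. Since $z_b$ and $l_b$ are centered and
$R(0)=0$,
\begin{align*}
\E J(Z+z_b)-\E J(Z+l_b)&=\E[R(z_b);|z_b|>1]+\E[R(z_b')-R(l_b)]\\
&=\E[J(z_b);|z_b|>1]+O(t_b).
\end{align*}
Writing $l=\sum_bl_b$, we obtain
\begin{equation}\label{swap}
\E J(y/\sqrt k)=\E J(l)+\sum_b\E[J(z_b);|z_b|>1]+o(1).
\end{equation}
Now $\E|l|^2=1+o(1)$, and
\[
\Var(|l|^2)\le\sum_b\E|l_b|^4+\frac2{k^2}\sum_{b,b'}|v_b^*v_{b'}|^2
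\le16\,\E\big[|\xi|^2\min(1,|\xi|^2/k)\big]+\frac2k=o(1).
\]
By \eqref{f1}, $\E J(l)=1+o(1)$.

Finally, on the symmetric difference of $\{|z_b|>1\}$ and
$\{|X_{1b}|^2>n\}$ we have $|X_{1b}|^2>k$ and
$|z_b|^2\le1/\varepsilon$, so that $J(z_b)\le C|z_b|^2$. Exchanging
these two events in \eqref{swap} costs at most $C\tau(k)$ in total.
Multiplying by $Nf(k/N)$ completes the proof. \eop

For $1\le i\le N$, define
\[
S_i=\frac1N\Big(\sum_{a<i}y_ay_a^*+(N-i)I\Big).
\]
This matrix is independent of $y_i$, and $\E S_i=(1-1/N)I$. The tail
bound in the next lemma is of the type proved by Mourtada~\cite{Mou}
for real vectors. We include a short proof, which also rests on
smoothing over directions.

\begin{lemma}\label{inverse}
For large $n$, we have $\PP(\|S_i^{-1}\|>t)\le(C/t)^{N/48}$ for all
$t>0$ and all $i$. Moreover, $\E|(u^*S_i^{-1}u)^2-1|=o(1)$ uniformly
in $i$ and in unit vectors $u$.
\end{lemma}

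\noindent{\it Proof.} If $i\le N/2$, then $\|S_i^{-1}\|\le2$.
Otherwise $M=i-1\ge N/3\ge16k$. Let $0<s\le1/8$. Outside an event of
probability at most $2^Ms^{M/8}$, at most $M/8$ of $y_1,\dots,y_M$
have $|y_a|^2>k/s$. Suppose this is so, and suppose that
$\sum_{a\le M}|y_a^*\theta|^2\le Ms^2/8$ for some unit vector
$\theta$. Then at least $3M/4$ indices satisfy both
$|y_a^*\theta|\le s$ and $|y_a|^2\le k/s$.

Let $w$ be uniform in the centered ball of radius $s^2$ in $\CC^k$.
For each such index, $\E_w|y_a^*w|^2\le s^3$, so
$\PP_w(|y_a^*w|>s)\le1/8$. With $w$-probability at least $1/2$, the
vector $\theta+w$ therefore lies in
\[
\mathcal B=\{\theta':\ \tfrac12\le|\theta'|\le2,\ \
|y_a^*\theta'|\le2s\text{ for at least $M/2$ indices }a\le M\}.
\]
So $\mathcal B$ fills a fraction at least $\frac12(s^2/2)^{2k}$ of
the ball of radius $2$. By Lemma~\ref{lin}, the expected fraction is
at most $2^M(Cs)^{M/2}$. Markov's inequality and $M\ge16k$ now give
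$\PP(\|S_i^{-1}\|>24/s^2)\le(Cs)^{M/8}$. This proves the first claim.
In particular, $\E\|S_i^{-1}\|^4\le C$.

For the second claim, write $S=S_i=S'+S''$ with
\[
S''=\frac1N\sum_{a<i}y_ay_a^*I(|y_a|^2>\sqrt{Nk}).
\]
We have $\PP(|y|^2>\sqrt{Nk})\le\sqrt{k/N}=o(1)$. The uniform
integrability in Lemma~\ref{lin} gives $\|\E S''\|=o(1)$, and hence
$\|\E S'-I\|=o(1)$. By independence,
$\E|(S'-\E S')u|^2\le\sqrt{k/N}$. Since $0\le S''\le S$, the
Cauchy--Schwarz inequality yields
\[
|1-u^*S^{-1}u|=|u^*S^{-1}(S-I)u|
\le\|S^{-1}\|\,|(S'-I)u|+\big(\|S^{-1}\|\,u^*S''u\big)^{1/2}.
\]
The right side tends to zero in probability, uniformly. The bound on
$\E\|S^{-1}\|^4$ finishes the proof. \eop

The row weights of the new isometry $XVW^{-1/2}$ are
$p_a'=y_a^*W^{-1}y_a$. Set $L=N\,\E\eta(|y|^2/N)$. Jensen's
inequality and Lemma~\ref{quad} give
\begin{equation}\label{L}
\frac{k^2}{4N}\le N\eta(k/N)\le L\le k,\qquad
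L=(1+o(1))N\eta(k/N)+\sum_b\cT\eta(p_b).
\end{equation}

\begin{lemma}\label{wide}
For $f\in\mathcal C$,
\begin{align}
\E\ln\frac{\det W}{(N)_k}&=-\sum_b\cT\eta(p_b)+o(L),\label{w1}\\
\E\sum_af(p_a')&=(1+o(1))Nf(k/N)+\sum_b\cT f(p_b)+O(\|f\|L),\label{w2}
\end{align}
and
\begin{equation}\label{w3}
\Var(\ln\det W)\le CL,\qquad \Var\Big(\sum_af(p_a')\Big)\le C\|f\|^2L .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Put $s_i=y_i^*S_i^{-1}y_i/N$. Condition on
$y_i$, and use \eqref{f1} and Lemma~\ref{inverse} with
$u=y_i/|y_i|$. This gives
\begin{equation}\label{si}
\E\eta(s_i)=(1+o(1))L/N .
\end{equation}
Starting from $NI$, replace one copy of $I$ at a time by $y_iy_i^*$.
We obtain
\[
\ln\det(W/N)=\sum_{i=1}^N\big[\ln(1+s_i)-\ln\det(I+S_i^{-1}/N)\big].
\]
Since $\E s_i=\E\tr S_i^{-1}/N$, the $i$-th term has mean
$-\E\eta(s_i)+O(k/N^2)$. As $k/N=o(L)$, we get
\begin{equation}\label{logdet}
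\E\ln\det(W/N)=-(1+o(1))L .
\end{equation}
Also $\ln((N)_k/N^k)=-(1+o(1))N\eta(k/N)$, because $k\to\infty$ and
$k/N\to0$. Together with \eqref{L}, this proves \eqref{w1}.

The $p_a'$ are exchangeable, and $p_N'=\phi(s_N)$ by the
Sherman--Morrison formula. We have
$0\le f(s)-f(\phi(s))\le\|f\|s\phi(s)\le2\|f\|\eta(s)$. By
\eqref{si}, the left side of \eqref{w2} is therefore
$N\E f(s_N)+O(\|f\|L)$.

Write $S=S_N$ and $s_N=r|y_N|^2/N$, where $r=u^*S^{-1}u$ and
$u=y_N/|y_N|$. Then
\[
\E[r-1\,|\,y_N]=u^*\E(S+S^{-1}-2I)u+1/N\ge0,\qquad
(r-1)^2\le u^*(S^{-1}-I)^2u .
\]
Let $q(t)=t+t^{-1}-2+(t^{-1}-1)^2$. From \eqref{f2} and
$\E y_Ny_N^*=I$ we get
\begin{equation}\label{trace}
N\,|\E f(s_N)-\E f(|y|^2/N)|\le\|f\|\big(\E\tr q(S)+k/N\big).
\end{equation}
Fix a small constant $t_0>0$. We have $q(t)\le C(t-1-\ln t)$ for
$t\ge t_0$, and $q(t)\le2t^{-2}$ for $t<t_0$. By
Lemma~\ref{inverse}, the eigenvalues below $t_0$ contribute
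$O(k2^{-N/48})=o(L)$ to $\E\tr q(S)$. Since
$\det(W/N)=(1+s_N)\det S$, equation \eqref{logdet} gives
\[
\E\tr(S-I-\ln S)\le-\E\ln\det S\le(1+o(1))L+\E s_N\le CL .
\]
So \eqref{trace} is $O(\|f\|L)$, and Lemma~\ref{quad} proves
\eqref{w2}.

For \eqref{w3} we use the Efron--Stein inequality in the form
$\Var Z\le\sum_a\E(Z-Z_a)^2$, where $Z_a$ does not depend on $y_a$.
Deleting $y_N$ changes $\ln\det W$ by $\ln(1+s_N)$. It removes the
weight $p'_N$ and increases each of the other weights. These
increases add up to $p_N'$, since the total remains $k$. Hence
$\sum_af(p_a')$ changes by at most $\|f\|\phi(s_N)$. Now use
$\phi(s)^2\le\ln^2(1+s)\le2\eta(s)$, together with \eqref{si} and
exchangeability. \eop

We now combine the factors. Let $e_k(\cdot)$ denote the $k$-th
elementary symmetric function of the eigenvalues of a matrix, and put
$E_k=k!\,e_k(\bQ^*\bQ)$. As in Hanin and Jiang~\cite{HJ}, we follow
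the volume of $k$ vectors through the product. The correction terms
$A_j$ below are what is needed for wide factors.

\begin{lemma}\label{volume}
Uniformly for $k$ satisfying \eqref{krange},
\[
\E\Big|\ln\frac{E_k}{b_n^k}-n\gamma_n\int_0^{k/n}\ln F_n(1-v)\,dv\Big|
=o(n\Gamma_n).
\]
\end{lemma}

\noindent{\it Proof.} Let $G$ be an independent $n\times k$ standard
complex Gaussian matrix, and put $V_{m+1}=G(G^*G)^{-1/2}$. For
$j=m,\dots,2$, define
\[
W_j=(\bX_jV_{j+1})^*(\bX_jV_{j+1}),\qquad V_j=\bX_jV_{j+1}W_j^{-1/2}.
\]
Then $\det(G^*\bQ^*\bQ G)=\det(G^*G)\prod_{j=2}^m\det W_j$. By the
Cauchy--Binet formula, each of these determinants has the form
$\|P\|^2$ of Lemma~\ref{minors}. Given $\bQ$, the left side has mean
$E_k$. The mean of $\det(G^*G)$ is $(n)_k$. Given $V_{j+1}$, the mean
of $\det W_j$ is $(n_j)_k$. In particular, all these determinants are
positive almost surely. Two applications of Lemma~\ref{minors} to $G$
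give
\begin{equation}\label{reduce}
\E\Big|\ln E_k-\sum_{j=1}^m\ln(n_j)_k
-\sum_{j=2}^m\ln\frac{\det W_j}{(n_j)_k}\Big|\le2n\epsilon_n .
\end{equation}

Let $\cT_jf(p)=n_j\E f(pY_j/n_j)$, and define
\[
H_2=0,\qquad H_{j+1}=\cT_j(\eta+H_j),\quad 2\le j\le m .
\]
Then $H_j\in\mathcal C$, and $\|H_j\|\le2\tau_n$ once $\tau_n\le1/2$.
By induction,
\[
H_{j+1}'(p)=\sum_{i=2}^j
\E\Big[Y_{ij}\,\phi\Big(\frac{pY_{ij}}{n_i\cdots n_j}\Big)\Big].
\]
So the numbers $\beta_j=n_jH_j(k/n_j)=\int_0^kH_j'(t/n_j)\,dt$
satisfy
\begin{equation}\label{beta}
\sum_{j=2}^{m+1}\beta_j=n\int_0^{k/n}\Psi_n(v)\,dv\le n\Gamma_n .
\end{equation}
Let $A_j$ be the sum of $H_j(p)$ over the row weights $p$ of $V_j$.
Then $A_2=0$, and both $A_j$ and $\beta_j$ lie in $[0,2\tau_nn]$. Put
\[
D_j=\ln\frac{\det W_j}{(n_j)_k}+A_{j+1}-A_j+\beta_j,\qquad 2\le j\le m .
\]
We will show that
\begin{equation}\label{goal}
\E\Big|\sum_{j=2}^mD_j\Big|=o(n\Gamma_n).
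\end{equation}

Call $j$ narrow if $n_j\le\omega_nn$, and wide otherwise. For narrow
$j$, Lemma~\ref{minors} and \eqref{omega} give
$\E|D_j|\le n_j\epsilon_n+6\tau_nn=o(n^2/n_j)$. These terms
contribute $o(n\lambda_n)$ to \eqref{goal}.

Let $j$ be wide. Condition on
$\cF_{j+1}=\sigma(G,\bX_m,\dots,\bX_{j+1})$, and apply
Lemma~\ref{wide} with $X=\bX_j$ and $V=V_{j+1}$. Denote the
corresponding $L$ by $L_j$, and the row weights of $V_{j+1}$ by
$p_b$. By definition,
$A_{j+1}=\sum_b\cT_j\eta(p_b)+\sum_b\cT_jH_j(p_b)$. Since
$\|H_j\|=o(1)$, equation \eqref{w2} with $f=H_j$ gives
\begin{equation}\label{key}
\sum_b\cT_j\eta(p_b)=\E[A_{j+1}-A_j+\beta_j\,|\,\cF_{j+1}]+o(L_j+\beta_j).
\end{equation}

We use \eqref{key} twice. First, with \eqref{L} it shows that for
large $n$,
\[
\tfrac12\E L_j\le\E A_{j+1}-\E A_j+2\beta_j+n^2/n_j .
\]
The right side is also nonnegative for narrow $j$, since then
$A_j\le2\tau_nn\le n^2/n_j$. We may therefore sum it over all $j$.
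The terms $\E A_j$ telescope, and \eqref{beta} gives
\begin{equation}\label{sumL}
\sum_{j\text{ wide}}\E L_j\le Cn\Gamma_n .
\end{equation}
Second, \eqref{key}, \eqref{w1} and \eqref{w3} give
\[
\E[D_j\,|\,\cF_{j+1}]=o(L_j+\beta_j),\qquad
\Var(D_j\,|\,\cF_{j+1})\le CL_j .
\]
By \eqref{beta} and \eqref{sumL}, the conditional means add up to
$o(n\Gamma_n)$ in $L^1$. The centered terms are martingale
differences as $j$ decreases. Their sum has second moment at most
$Cn\Gamma_n=o((n\Gamma_n)^2)$. This proves \eqref{goal}.

By telescoping and \eqref{beta}, we conclude that
\[
\sum_{j=2}^m\ln\frac{\det W_j}{(n_j)_k}
=-n\int_0^{k/n}\Psi_n(v)\,dv+o(n\Gamma_n)\quad\text{in }L^1 .
\]
Comparison of monotone sums with integrals gives
\[
\sum_{j=1}^m\ln\frac{(n_j)_k}{n_j^k}
=n\int_0^{k/n}\sum_{j=1}^m\ln\Big(1-\frac{vn}{n_j}\Big)dv+O(\lambda_n).
\]
The lemma follows from these two relations, \eqref{reduce} and
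\eqref{Fn}. \eop

\noindent{\it Proof of Theorem~\ref{type}.} (a) Put
$q_{ij}=\phi(nY_{ij}/(n_i\cdots n_{j+1}))$, and define measures on
$[0,1]$ by
\[
\rho_n=\frac1{\gamma_n}\sum_{j=1}^m\frac n{n_j}\delta_{n/n_j},\qquad
\sigma_n(B)=\frac1{\gamma_n}\sum_{2\le i\le j\le m}\E[Y_{ij}q_{ij};\,q_{ij}\in B].
\]
Their masses add up to $\Gamma_n/\gamma_n$. The identity
$\phi((1-x)s)=\phi(s)(1-x)/(1-x\phi(s))$ shows that $F_n$ is given by
\eqref{LK} with $\rho_n$ and $\sigma_n$. In \eqref{LK} the first
integrand lies in $[\ln x,x-1]$ and the second in $[1-x,1]$. Hence
\begin{equation}\label{bounds}
\frac{\Gamma_n}{\gamma_n}(\ln x-1)\le\ln F_n(x)\le-\frac{\Gamma_n}{\gamma_n}(1-x).
\end{equation}
If $\Gamma_n/\gamma_n\to\infty$, then $F\equiv0$. Otherwise $\rho_n$
and $\sigma_n$ converge weakly along a subsequence. Both integrands
are continuous in $t\in[0,1]$, so \eqref{LK} follows.

(b) Let $T_r=T^{10^r}$ and $q_r=T_r^{-1/2}\ln T_r$ for $r\ge1$, where
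$T$ is a large constant. With probability $q_r/T_r$, let $\xi$ be
uniform on the $r$-th shell $\{T_r\le|z|^2\le T_r+1\}$ of $\RR$ or
$\CC$. With the remaining probability, let it be uniform on a
centered interval or disk, whose radius is chosen to make the
variance one. The density is bounded, and $\E|\xi|^p<\infty$ for
$p<3$. Take $\gamma_n=n$. We build $n_2,\dots,n_m$ from finitely many
blocks of equal dimensions.

Fix $t\in(0,1)$ and $a>0$. A block of $\lceil an/t\rceil$ dimensions
equal to $\lceil n/t\rceil$ contributes $O(n\tau_n)$ to $\Psi_n$. In
the limit it adds $a\delta_t$ to $\rho$.

Next, fix $s>0$ and consider a block of dimensions equal to
$N=\lceil(nT_n/s)^{1/2}\rceil$. Then $n/N=o(q_n)$. Fix $i$, and
consider the terms $(i,j)$ of \eqref{Psi} for which
$n_i,\dots,n_{j+1}$ lie in the block. The term $j=i$ receives
$q_n(\phi(us)+o(1))$ from shell $n$, and $o(q_n)$ from higher shells.
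For $j>i$, the event that some factor of $Y_{ij}$ comes from a shell
$r\ge n$ contributes in total at most
$Cq_n\sum_{l\ge2}l\tau_n^{l-1}=o(q_n)$. If all factors come from
shells $r<n$, then each is at most $2T_n^{1/10}\le N$. The argument
of $\phi$ is then at most $2nT_n^{1/10}/N^2=o(q_n)$, so these events
contribute $o(q_n)$ after summation over $j\ge i$. Thus a block of
length $\lceil an/(q_n\phi(s))\rceil$ contributes
$-a\phi((1-x)s)/\phi(s)+o(1)$ to $\ln F_n(x)$. In the limit it adds
$a\delta_{\phi(s)}$ to $\sigma$.

The terms of \eqref{Psi} that cross a given end of a block add up to
at most $\sum_{l\ge1}l\tau_n^l=o(1)$. By joining blocks, we therefore
obtain every pair $\rho,\sigma$ of finitely supported measures on
$(0,1)$. These pairs are weakly dense, and a diagonal argument gives
all pairs. \eop

\noindent{\it Proof of Theorem~\ref{general}.} A continuous
nondecreasing $F$ is the quantile function of $\nu_F$, and so is
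determined by $\nu_F$. It is thus enough to show that every
subsequence has a further subsequence along which $F_n$ converges to
such an $F$ and the stated limits of $\nu_n$ and $\hat\mu_n$ hold.

\vspace{4pt}
\noindent{\it Step 1: the moduli when $\gamma_n=\Gamma_n$.} By the
preceding proof, we may pass to a subsequence along which $F_n\to F$
with $F$ as in \eqref{LK}, and $1/\Gamma_n\to\theta\in[0,1]$. By
\eqref{bounds}, $\Phi(u)=\int_0^u\ln F(1-v)\,dv$ is continuous on
$[0,1]$.

Let $g_n$ be the piecewise linear function on $[0,1]$ with
\[
g_n(k/n)=\frac1{n\Gamma_n}\ln\frac{n^ke_k(\bQ^*\bQ)}{b_n^k},
\qquad 0\le k\le n .
\]
It is concave by Newton's inequalities. The quantity
$(n\Gamma_n)^{-1}\ln(k!/n^k)$ is uniformly close to
$\theta(u\ln u-u)$, where $u=k/n$. Lemma~\ref{volume} and dominated
convergence therefore give
\[
g_n(u)\pto g(u):=\Phi(u)-\theta(u\ln u-u),\qquad 0<u<1 .
\]
By concavity, the convergence is uniform on compact subsets of
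$(0,1)$. Concavity also gives
$g_n(u)\le g_n(\varepsilon)+|g_n(\varepsilon)-g_n(2\varepsilon)|$ for
$u\le\varepsilon$, and a similar bound near $1$. Since $g$ is
continuous on $[0,1]$, it follows that
$\sup_{[0,1]}(g_n-g)_+\pto0$. Consequently, for $s\in\RR$ and
$r^2=b_ne^{\Gamma_ns}$,
\begin{equation}\label{legendre}
\frac1{n\Gamma_n}\ln\sum_{k=0}^nE_kr^{-2k}\pto
\max_{0\le u\le1}\{\Phi(u)-su\}=\int_0^1(\ln F(x)-s)_+\,dx .
\end{equation}

We pass from coefficients to zeros through this Legendre transform,
as Kabluchko and Zaporozhets~\cite{KZ} did for independent
coefficients. Let $p(z)=\det(zI-\bX_1\bQ)$. Given $\bQ$, this is a
combination of minors of $\bX_1$, and
$\E[|p(z)|^2\,|\,\bQ]=\sum_kE_k|z|^{2(n-k)}$. By Lemma~\ref{minors},
\begin{equation}\label{charpoly}
\sup_{z\in\CC}\E\Big|\ln|p(z)|^2-\ln\sum_{k=0}^nE_k|z|^{2(n-k)}\Big|\le n\epsilon_n .
\end{equation}
Put $\zeta_j=\Gamma_n^{-1}\ln(|\bz_j|^2/b_n)$. Jensen's formula,
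\eqref{charpoly} and \eqref{legendre} give
\[
\frac1n\sum_{j=1}^n(\zeta_j-s)_+
=\frac1{2\pi n\Gamma_n}\int_0^{2\pi}\ln\frac{|p(re^{it})|^2}{r^{2n}}\,dt
\pto\int_0^1(\ln F(x)-s)_+\,dx .
\]
These functions are convex in $s$, so their one-sided derivatives
converge wherever the limit is differentiable. Hence the empirical
distribution of the $\zeta_j$ converges weakly in probability to the
law of $\ln F(U)$. By \eqref{bounds}, this law is carried by
$(-\infty,0)$.

\vspace{4pt}
\noindent{\it Step 2: the arguments.} Suppose that $\Gamma_n$ is
bounded or that $\xi_1$ is standard complex normal. We show that the
empirical distribution of $(\Theta_j,\zeta_j)$ converges to the law
of $(\Theta,\ln F(U))$. By Step 1, it suffices to prove
\begin{equation}\label{fourier}
\frac1n\sum_{j=1}^n\psi(\zeta_j)e^{il\Theta_j}\pto0
\end{equation}
for integers $l\ne0$ and smooth, compactly supported $\psi$ with
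$0\le\psi\le1$.

Let $\Gamma_n$ be bounded, and put
$\varphi(z)=\psi(\Gamma_n^{-1}\ln|z|^2)e^{il\arg z}$. Then
$\int_\CC|\Delta\varphi|$ is bounded in $n$. The left side of
\eqref{fourier} equals
\[
\frac1{4\pi n}\int_\CC\Delta\varphi(z)\ln|p(b_n^{1/2}z)|^2\,dz,
\]
where $dz$ is planar Lebesgue measure. The integral of
$\Delta\varphi$ against a radial function is zero. By
\eqref{charpoly}, the expression is therefore $O(\epsilon_n)$ in
$L^1$.

Now let $\bX_1$ be complex Gaussian, and condition on $\bQ$. Then
$\bX_1\bQ=G(\bQ^*\bQ)^{1/2}$, where $G$ is an $n\times n$ standard
complex Gaussian matrix. Conjugate by an independent Haar unitary
matrix. The result has a density $\varrho$ that is invariant under
left and right multiplication by unitary matrices. By the Schur
decomposition, the eigenvalues in random order have a density
proportional to
\[
\prod_{a<b}|z_a-z_b|^2\int\varrho(\mathrm{diag}(z_1,\dots,z_n)+T)\,dT,
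\]
where $T$ runs over the strictly upper triangular matrices. By
invariance, the integral depends only on the $|z_a|$; compare Kieburg
and K\"osters~\cite{KK}. Given the moduli, the arguments thus have a
density proportional to $\prod_{a<b}|z_a-z_b|^2$.

Expand the Vandermonde determinant and its conjugate over
permutations. For $a\ne b$, a pair of permutations contributes to the
conditional mean of $e^{il(\Theta_a-\Theta_b)}$ only if they differ
by the transposition of $a$ and $b$. Such a pair has a negative sign,
so this mean is nonpositive. The left side of \eqref{fourier}
therefore has second absolute moment at most $1/n$.

\vspace{4pt}
\noindent{\it Step 3: general $\gamma_n$.} Let $\tilde F$ denote the
limit in Step 1. Pass to a further subsequence along which
$\Gamma_n/\gamma_n\to c\in[0,\infty]$. We have
$h_n(|\bz_j|)=\exp(\zeta_j\Gamma_n/\gamma_n)$. If $c=\infty$, then
$F_n\to0$, and both $\nu_n$ and $\hat\mu_n$ converge to $\delta_0$.
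If $c<\infty$, then $F_n\to F=\tilde F^c$ and $\nu_n\pto\nu_F$. In
this case a bounded $\gamma_n$ forces a bounded $\Gamma_n$. So Step 2
gives $\hat\mu_n\pto\mu_F$ under either of the extra hypotheses. \eop

\noindent{\it Proof of Theorem~\ref{three}.} (a) We have
\[
\frac{\lambda_n}{\gamma_n}\ln x\le\ln F_n^0(x)\le-\frac{\lambda_n}{\gamma_n}(1-x),
\]
so $\lambda_n/\gamma_n$ is bounded away from $0$ and $\infty$. By
Theorem~\ref{general}, $\nu_n\pto\nu_{F^0}$ if and only if
$\Psi_n(u)/\gamma_n\to0$ for all $u\in(0,1)$. This is equivalent to
\eqref{lind}, since $u\Psi_n(1)\le\Psi_n(u)\le\Psi_n(1)$.

(b) Under \eqref{weak3}, $\E[|\xi|^2;|\xi|^2>t]\le Ct^{-1/2}$. The
identity in \eqref{onestep}, which holds for every law, gives
$\E[|\xi|^2\phi(a|\xi|^2)]\le C\sqrt a$. The term $(i,i)$ of
$\Psi_n(1)$ is therefore at most
\[
C\Big(\frac n{n_in_{i+1}}\Big)^{1/2}
\le\frac C{\sqrt n}\Big(\frac n{n_i}+\frac n{n_{i+1}}\Big).
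\]
For $j>i$ we use $\phi(s)\le s^{1/3}$. Since $\E|\xi|^{8/3}<\infty$,
we have $\E Y_i^{4/3}\le1/2$ for large $n$. The term $(i,j)$ is then
at most
\[
2^{-(j-i)}\Big(\frac n{n_in_{i+1}n_{i+2}}\Big)^{1/3}
\le\frac{2^{-(j-i)}}{n^{2/3}}\Big(\frac n{n_i}+\frac n{n_{i+1}}+\frac n{n_{i+2}}\Big).
\]
Summing over $i$ and $j$ gives $\Psi_n(1)\le C\lambda_n/\sqrt n$.

If \eqref{weak3} fails, choose $t_n\ge n$ with
$t_n^3\PP(|\xi|>t_n)\ge n$. Let $N=\lfloor t_n\sqrt n\rfloor$,
$m=\lceil N/n\rceil+2$, $n_2=\cdots=n_m=N$ and $\gamma_n=2$. Then
$N/n\to\infty$ and $F_n^0(x)\to(xe^{x-1})^{1/2}$. On $|\xi|>t_n$ we
have $n|\xi|^2/N^2\ge1$. The terms with $i=j<m$ therefore give
\[
\Psi_n(1)\ge\frac Nn\cdot\frac{t_n^2}2\,\PP(|\xi|>t_n)\ge\frac N{2t_n}\to\infty .
\]
By \eqref{bounds}, $F_n\to0$, and Theorem~\ref{general} gives
$\hat\mu_n\pto\delta_0$. \eop

\noindent{\it Proof of Theorem~\ref{sing}.} Let
$M=\bQ^*\bQ/(n_2\cdots n_m)$, and let $\mu^{(n)}$ be its empirical
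spectral distribution. By \eqref{bounds}, $\Gamma_n$ is bounded. So
Lemma~\ref{volume} gives
\[
\frac1n\ln e_k(M)\pto\int_0^u\ln\frac{F(1-v)}v\,dv
\qquad\text{when }k/n\to u\in(0,1).
\]
The link between such coefficient asymptotics and the $S$-transform
is known from finite free probability \cite{AFPU}; we argue directly.
The concavity argument leading to \eqref{legendre} shows that for
$t>0$,
\[
\int\ln(1+ts)\,\mu^{(n)}(ds)=\frac1n\ln\sum_{k=0}^ne_k(M)t^k
\pto\int_0^1\Big(\ln\frac{tF(1-v)}v\Big)_+dv .
\]
Both sides are convex in $\ln t$. Differentiation gives
$\int\phi(ts)\mu^{(n)}(ds)\pto u(t)$, where $u(t)\in(0,1)$ is the
unique solution of $u=tF(1-u)$. This solution exists because
$0<F(x)\le x$. Moreover, $u(t)\to0$ as $t\to0$, which gives
tightness, and $u(t)\to1$ as $t\to\infty$. Thus the Stieltjes
transforms converge on the negative half-line, and
$\mu^{(n)}\pto\mu$ for a probability measure $\mu$ on $(0,\infty)$
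with $\int\phi(ts)\mu(ds)=u(t)$. Finally,
$S_\mu(-u)=t(1-u)/u=(1-u)/F(1-u)$. \eop

\end{document}
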